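# Impulse Exploration is Optimal for Online LQR with Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online control of an unknown linear quadratic regulator driven by i.i.d. Gaussian noise, Simchowitz and Foster showed that the optimal regret is $\widetilde\Theta(\sqrt{d_u^2d_xT})$, where $d_x$ and $d_u$ are the state and input dimensions. We show that this rate needs no stochastic assumption. A deterministic algorithm has regret $O(\sqrt{d_u^2d_xT}\log T)$ on *every* disturbance sequence whose energy is bounded like that of Gaussian noise, including adaptively chosen sequences. The bound holds for all $T\ge d_x$ and has no additive term. We also prove a matching lower bound. When $(d_u+\log T)\log T\le d_x\le T/4$, the minimax regret is $\Theta(\sqrt{d_u^2d_xT}\log(T/d_x))$, up to universal constants. For sub-Gaussian martingale noise, possibly degenerate, the same algorithm with a different tuning has regret $O(\sqrt{d_u^2(d_x+\log(T/\delta))T})$ with probability $1-\delta$.

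## 1 Introduction

The linear quadratic regulator (LQR) is one of the few continuous control problems for which the cost of learning is known as a function of both horizon and dimension. The known analyses rely heavily on the noise model. Gaussian noise excites every state direction, makes least squares consistent, and makes the realized cost concentrate. Physical disturbances may instead be biased, periodic, confined to a subspace, or responsive to the controller. This leads us to ask:

> *What is the optimal regret for online LQR if nothing is known about the disturbances except their size?*

**Does the optimal rate need random noise?** The state evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $(A,B)$ unknown. The learner observes $x_t$, chooses $u_t$, and pays the known cost $c(x,u)=x^\top R_xx+u^\top R_uu$. Let $x^K$ be the trajectory of the feedback $u=Kx$ on the realized disturbances. For a class $\mathcal K$ of stabilizing controllers, set
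$$\mathrm{Regret}_T[K]=\sum_{t=1}^Tc(x_t,u_t)-\sum_{t=1}^Tc(x_t^K,Kx_t^K),\qquad \mathrm{Regret}_T=\sup_{K\in\mathcal K}\mathrm{Regret}_T[K].$$
We measure the size of the disturbances by one parameter $D$, and write $w\in\mathcal W(D)$ if
$$\sum_{t\in\mathcal I}w_tw_t^\top\preceq(D+|\mathcal I|)\,I\qquad\text{for every interval }\mathcal I\subseteq\{1,\dots,T\}.\tag{1.1}$$
After scaling by a constant, standard Gaussian noise satisfies (1.1) with $D=O(d_x+\log(T/\delta))$, with probability $1-\delta$. Every sequence with $\|w_t\|\le1$ satisfies it with $D=1$.

For standard Gaussian noise and $\delta<1/T$, Simchowitz and Foster (2020) bound the regret relative to the optimal average cost by
$$\sqrt{d_u^2d_xT\log(1/\delta)}+\widetilde O\big(\max\{1,d_u/d_x\}(d_x+d_u)^2\big),\tag{1.2}$$
up to system constants. They also prove a lower bound of order $\sqrt{d_u^2d_xT}$. They suggest that the term $(d_x+d_u)^2$ may be necessary. For martingale noise with covariance bounded below, they sketch the weaker rate $\sqrt{\max\{d_x,d_u^2\}d_xT}$.

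For adversarial disturbances, the best guarantee we know of is $\widetilde O(\mathrm{poly}(d_x,d_u)\sqrt T)$, attained by a randomized algorithm against an oblivious adversary (Simchowitz, 2020).

### 1.1 Contributions

We determine the minimax regret over $\mathcal W(d_x)$ in high dimension, including its logarithmic factor.

**Theorem 1 (informal).** *If $(d_u+\log T)\log T\le d_x\le T/4$, every randomized algorithm has expected regret $\Omega(\sqrt{d_u^2d_xT}\log(T/d_x))$ on some stable system and some fixed $w\in\mathcal W(d_x)$.*

**Theorem 2 (informal).** *Given a stabilizing controller, a deterministic polynomial-time algorithm has regret $O(\sqrt{d_u^2DT}\log(1+T/D))$ on every $w\in\mathcal W(D)$, for all $T\ge D$ and in every state dimension.*

Thus the rate in (1.2) holds, up to logarithms, without independence, zero mean or excitation. The logarithm in Theorem 1 comes from correlation over time, as the next result shows.

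**Theorem 3 (informal).** *For any sub-Gaussian martingale difference noise, the algorithm can be tuned to have regret $O(\sqrt{d_u^2(d_x+\log(T/\delta))T})$ against any fixed controller in $\mathcal K$, with probability $1-\delta$.*

In the Gaussian case this removes the second term of (1.2); see Corollary 2.

These results are weaker than (1.2) in three respects. The algorithm must know $T$, $D$ and stability bounds for the initial controller. The leading constant depends on those bounds, whereas in (1.2) the initial controller affects only the second term. Finally, the algorithm plays $d_u$ large inputs, of size roughly $(DT)^{1/4}$.

### 1.2 Our Approach

The algorithm applies one impulse of energy $E$ to each actuator and records the next $h\approx\log T$ states. This costs about $d_uE$. It estimates each of the first $h$ Markov parameters to Frobenius error about $\sqrt{d_uD/E}$, whatever the disturbances are. The algorithm then runs online gradient descent on the estimated model.

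The cost need not be strongly convex in the policy parameters, but it is always strongly convex in the *input sequence*. This curvature absorbs every effect of the model error except one explicit bilinear term (Proposition 3.2). Condition (1.1) bounds the contribution of that term by $h^2d_uDT/E$. Balancing against $d_uE$ gives Theorem 2. Under martingale noise, the error at lag $k$ is discounted geometrically in $k$, and the factor $h^2$ disappears.

The lower bound shows that the factor $h^2$ is real. One factor of $h$ arises because an input must divide its energy among $h$ frequency bands. The other arises because each state coordinate can concentrate its noise in the one band where its response matters.

**Related Work.** Regret for online LQR was introduced by Abbasi-Yadkori and Szepesvári (2011). Efficient $\sqrt T$ algorithms were given by Cohen et al. (2019) and Mania et al. (2019). Work after Simchowitz and Foster (2020) gives expected regret $\widetilde O((d_x+d_u)\sqrt{d_xT})$ (Jedra and Proutiere, 2022), the rate $O_p(\sqrt T)$ for a fixed system (Wang and Janson, 2022), and instance-dependent lower bounds (Ziemann and Sandberg, 2022). Perdomo et al. (2021) replace $d_x$ by spectral quantities of the noise covariance. Liu (2026) and Vignola et al. (2026) study when polylogarithmic regret is possible. All of these assume stochastic noise.

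Regret under adversarial disturbances was studied by Agarwal et al. (2019) for known systems and by Hazan et al. (2020) for unknown ones. The closest result is that of Simchowitz (2020). It also covers changing costs, partial observations and dynamic comparators, which we do not consider. Our results give the optimal dimension dependence for LQR, allow adaptive adversaries, and show that adversarial noise is strictly harder than stochastic noise.

We borrow several ideas.

- Chen and Hazan (2021) use large coordinate impulses to find a stabilizing controller under adversarial noise.
- Simchowitz et al. (2020) introduce the policy parametrization that we use. They also adjust the comparator to offset model error, and use curvature to make the sensitivity to that error quadratic.
- Our update is a projected form of the filtered-x LMS rule (Widrow and Stearns, 1985).
- Paying $d_u$ instead of $d_x$ through a rank bound appears in Mania et al. (2019).
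- The lower bound uses an attenuating chain of states, as in Tsiamis and Pappas (2021), and a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010). It follows Simchowitz and Foster (2020) in charging information to input energy.

### 1.3 Organization

Section 2 states the results. Section 3 proves the sensitivity bound behind both upper bounds. Section 4 proves the lower bound, and Section 5 presents and analyzes the algorithm. Appendix A verifies (1.1) for the two noise processes that we use.

### 1.4 Preliminaries

**Assumptions.** Fix $\kappa\ge1$ and $\rho\in[1/2,1)$. Write $A_K=A+BK$ and
$$\mathcal K=\{K:\ \|K\|_{\rm op}\le\kappa,\ \ \|A_K^j\|_{\rm op}\le\kappa\rho^j\text{ for all }j\ge0\}.$$
We assume $\|B\|_{\rm op}\le\kappa$, $R_u=I$, $I\preceq R_x\preceq\kappa I$ and $1\le D\le T$. The learner knows $\kappa,\rho,D,T$ and one controller $K_0\in\mathcal K$. Every stabilizing controller belongs to $\mathcal K$ for some $(\kappa,\rho)$, and controllability is not required. We set
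$$\Lambda=\frac{\sqrt{DT}}{D+d_u}.$$

**Signals and filters.** A *signal* is a sequence of vectors $a=(a_1,\dots,a_N)$, taken to be zero at other times. We write $\|a\|^2=\sum_t\|a_t\|^2$, with inner product $\langle\cdot,\cdot\rangle$. We write $\|a\|_{\rm op}$ for the operator norm of the matrix with columns $a_t$.

A *filter* is a sequence of matrices $H=(H_k)_{k\ge0}$. It acts by $(Ha)_t=\sum_kH_ka_{t-k}$, and its adjoint is $(H^*a)_t=\sum_kH_k^\top a_{t+k}$. For $\lambda\in(0,1]$, the norm $\|H\|_\lambda=\sum_k\lambda^{-k}\|H_k\|_{\rm op}$ is submultiplicative, and $\|H\|_1\le\|H\|_\lambda$.

**Additional notation.** We write $f\lesssim g$ if $f\le Cg$ with $C$ polynomial in $\kappa$ and $1/(1-\rho)$. No constant depends on $d_x,d_u,D$ or $T$. Logarithms are natural.

## 2 Main Results

### 2.1 Lower Bound

The lower bound already holds for contractive systems. Let $\mathcal S$ be the set of $(A,B)$ with $\|A\|_{\rm op}\le1/2$ and $\|B\|_{\rm op}\le2$. For these systems we take $R_x=I$, $K_0=0$, $\kappa=2$ and $\rho=1/2$.

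**Theorem 1.** *There is a universal constant $c>0$ with the following property. Suppose $4\le\log T\le D\le d_x$ and $\Lambda\ge1$. For every randomized policy there are $(A,B)\in\mathcal S$, $K\in\mathcal K$ and a fixed $w\in\mathcal W(D)$ such that*
$$\mathbb E\,\mathrm{Regret}_T[K]\ge c\sqrt{d_u^2DT}\cdot\min\Big\{1+\log\Lambda,\ 1+\frac{d_x}{d_u},\ \frac D{\log T}\Big\}.$$

The comparator in the proof is a function of $(A,B)$ alone, so the bound does not rely on choosing $K$ in hindsight.

### 2.2 Upper Bound

Algorithm 1, given in Section 5, has one tuning parameter $\mu$, which sets the impulse energy.

**Theorem 2.** *For every $w\in\mathcal W(D)$, Algorithm 1 with $\mu=\log\Lambda$ satisfies*
$$\mathrm{Regret}_T\lesssim\sqrt{d_u^2DT}\,\log(1+\Lambda).$$

The algorithm is deterministic, so the guarantee holds however $w$ is generated. For $\|w_t\|\le1$ it gives regret $O(d_u\sqrt T\log T)$ in any state dimension.

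**Corollary 1.** *Suppose $\log T\ge4$ and $(d_u+\log T)\log T\le d_x\le T/4$. Then, up to universal constants,*
$$\inf_{\text{policies}}\ \sup_{(A,B)\in\mathcal S,\ w\in\mathcal W(d_x)}\mathbb E\,\mathrm{Regret}_T=\Theta\Big(\sqrt{d_u^2d_xT}\,\log\frac T{d_x}\Big).$$

*Proof.* With $D=d_x$ we have $1\le\frac12\sqrt{T/d_x}\le\Lambda\le\sqrt{T/d_x}$. The last two entries of the minimum in Theorem 1 are at least $\log T$. ∎

### 2.3 Consequences for Stochastic Noise

Call $w$ *sub-Gaussian martingale noise* if it is adapted to a filtration $(\mathcal F_t)$ and $\mathbb E[e^{\langle a,w_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|a\|^2/2}$ for all $a$. Its conditional covariance may be singular and may depend on the past.

**Theorem 3.** *Let $w$ be sub-Gaussian martingale noise, let $\delta\in(0,1)$, and suppose $D:=2d_x+\log(2T^2/\delta)\le T$. Run Algorithm 1 with $\mu=1$ in the variables $x/4,u/4$. For each fixed $K\in\mathcal K$, with probability at least $1-\delta$,*
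$$\mathrm{Regret}_T[K]\lesssim\sqrt{d_u^2\big(d_x+\log(T/\delta)\big)T}.$$

The extra $d_x\sqrt T$ in the martingale bound of Simchowitz and Foster (2020) comes from fluctuations of the cost about its mean. These cancel when the comparator sees the same noise. For Gaussian noise we can also return to their benchmark.

**Corollary 2.** *In Theorem 3, let $w_t$ be i.i.d. $\mathcal N(0,I)$, and let $J_\star$ be the optimal average cost. After a polynomial enlargement of $\kappa$ and $1/(1-\rho)$, with probability at least $1-2\delta$,*
$$\sum_{t=1}^Tc(x_t,u_t)-TJ_\star\lesssim\sqrt{d_u^2d_xT}+\sqrt{(d_u^2+d_x)T\log(T/\delta)}.$$

*Proof.* Let $K_\star$ be the optimal controller and $P_\star$ its value matrix. Comparison with $K_0$ gives $\|P_\star\|_{\rm op}\lesssim1$. The identity $P_\star=R_x+K_\star^\top K_\star+A_{K_\star}^\top P_\star A_{K_\star}$ gives
$$\|K_\star\|_{\rm op}^2\le\|P_\star\|_{\rm op},\qquad\|A_{K_\star}^j\|_{\rm op}^2\le\|P_\star\|_{\rm op}\big(1-\|P_\star\|_{\rm op}^{-1}\big)^j.$$
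So $K_\star\in\mathcal K$ after the enlargement, and Theorem 3 applies to it.

The total cost of $K_\star$ is a quadratic form $w^\top Qw$ in $d_xT$ standard Gaussians, with $Q\succeq0$, $\operatorname{tr}Q\le TJ_\star$ and $\|Q\|_{\rm op}\lesssim1$. Such a form exceeds $\operatorname{tr}Q+2\|Q\|_F\sqrt z+2\|Q\|_{\rm op}z$ with probability at most $e^{-z}$ (Laurent and Massart, 2000, Lemma 1). Take $z=\log(1/\delta)\le T$. ∎

## 3 Sensitivity Bounds via Curvature in the Inputs

In this section the system runs for $N\le T$ rounds with $w\in\mathcal W(D)$, from an initial state satisfying
$$\|x_1\|\le4\kappa^2\sqrt D/(1-\rho).\tag{3.1}$$
All trajectories $x^K$ start from this state, and $\bar x:=x^{K_0}$. With $s=\min\{d_u,D\}$, the definition of $\Lambda$ gives
$$sT\le2\Lambda\,d_u\sqrt{DT},\qquad\Lambda\le\sqrt{T/D}.\tag{3.2}$$

Call a signal $a$ *spread* if $\max_t\|a_t\|\lesssim\sqrt D$ and $\|a\|_{\rm op}\lesssim\sqrt T$.

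**Lemma 3.1.** *For $K\in\mathcal K$, the signal $x^K$ is spread. If $a$ is spread, $H$ is a filter, and $b$ is $Ha$ or $H^*a$, then:*

1. *$b$ is spread whenever $\|H\|_1\lesssim1$;*
2. *$\|b\|\lesssim\sqrt T\sum_k\|H_k\|_F$;*
3. *$\|b\|\lesssim\sqrt{sT}\,\|H\|_1$ whenever each $H_k$ has rank at most $d_u$.*

*Proof.* Shifting and truncating a signal increases none of its norms. For a matrix $X$ we have $\|Xa\|\le\|X\|_F\|a\|_{\rm op}$ and $\|Xa\|\le\|X\|_{\rm op}\sqrt T\max_t\|a_t\|$. Summing over $k$ proves the three items. Finally, $x^K$ is the filter $(A_K^k)_{k\ge0}$ applied to $(x_1,w_1,\dots,w_{N-1})$, which is spread by (1.1) and (3.1). ∎

Write $u_t=K_0x_t+v_t$. Then $x=\bar x+Gv$, where $G_0=0$ and $G_k=A_{K_0}^{k-1}B$ for $k\ge1$. The total cost $J(v)$ is quadratic in $v$, with gradient $G^*p+q$, where
$$p_t=2R_xx_t+2K_0^\top u_t,\qquad q_t=2u_t.$$
Its quadratic part at a signal $e$ is at least $\|Ge\|^2+\|K_0Ge+e\|^2\ge\alpha\|e\|^2$, where $\alpha=1/(1+\kappa^2)$.

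The controller $K$ corresponds to $v^K=(K-K_0)x^K$. Setting $e=v-v^K$, we obtain
$$J(v)-J(v^K)\le\langle G^*p+q,e\rangle-\alpha\|e\|^2.\tag{3.3}$$

### 3.1 Gradient Control with an Inexact Model

Assume $\Lambda\ge3$, and set
$$h=\Big\lceil\frac{\log\Lambda}{\log(1/\rho)}\Big\rceil,\qquad\lambda=\rho^{1/4},\qquad L=\frac{12\kappa^4}{\lambda-\rho},\qquad\eta=\frac1{\sqrt{DT}}.$$
Then $\Lambda\le\rho^{-h}\le2\Lambda$. Both $\lambda-\rho$ and $1-\lambda$ are at least $(1-\rho)/4$, so $L\lesssim1$ and $\|G\|_\lambda\lesssim1$.

Let $\hat G$ be a filter supported on lags $1,\dots,h$. The controller $\mathsf{GC}(\hat G)$ starts from $M_1=0\in\mathbb R^{d_u\times4hd_x}$. In round $t$ it computes
$$\hat x_t=x_t-(\hat Gv)_t,\qquad\phi_t=(\lambda^j\hat x_{t-j})_{0\le j<4h},\qquad v_t=M_t\phi_t,$$
plays $u_t=K_0x_t+v_t$, and updates
$$\nabla_t=q_t\phi_t^\top+\sum_{k=1}^h\hat G_k^\top p_t\phi_{t-k}^\top,\qquad M_{t+1}=\mathrm{Proj}(M_t-\eta\nabla_t).$$
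Here $\mathrm{Proj}$ is the Frobenius projection onto $\{M:\|M\|_{\rm op}\le L\}$.

**Proposition 3.2.** *There is $C_0\lesssim1$ such that the following holds whenever $\Lambda\ge C_0$ and $\Delta:=\hat G-G$ satisfies $\|\Delta\|_\lambda\le1/C_0$. For each $K\in\mathcal K$ there is a filter $\Psi$ with $\|\Psi\|_1\lesssim1$ such that $\mathsf{GC}(\hat G)$ satisfies*
$$J(v)-J(v^K)\le C_0d_u\sqrt{DT}-\langle x^K,\Psi\Delta e\rangle-\frac\alpha2\|e\|^2.$$
*The filter $\Psi$ is a function of $(A,B,R_x,K_0,K,\hat G)$ only.*

*Proof.* Take $C_0\ge2L/(1-\lambda)$. The implied constants below do not change when $C_0$ is increased further.

**Step 1: the features are bounded.** We have $\hat x=\bar x-\Delta v$ and $\|v_t\|\le\frac L{1-\lambda}\max_r\|\hat x_r\|$. Therefore
$$\max_t\|\hat x_t\|\le\max_t\|\bar x_t\|+\tfrac12\max_t\|\hat x_t\|,$$
and so $\Phi:=\max_t\|\phi_t\|\lesssim\sqrt D$.

**Step 2: a comparator for the inexact model.** Put $K'=K-K_0$. The difference $x^K-\bar x$ starts at zero and satisfies
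$$(x^K-\bar x)_{t+1}=A_K(x^K-\bar x)_t+BK'\bar x_t.$$
Hence $v^K=Q\bar x$, where $Q_0=K'$ and $Q_j=K'A_K^{j-1}BK'$ for $j\ge1$. We have $\|Q\|_\lambda\le2\kappa+4\kappa^4/(\lambda-\rho)\le L/2$.

The filter $\tilde Q=Q\sum_{i\ge0}(\Delta Q)^i$ therefore has $\|\tilde Q\|_\lambda\le L$. It satisfies $\tilde Q(\bar x-\Delta v^K)=v^K$. Since $\hat x=(\bar x-\Delta v^K)-\Delta e$, it follows that $\tilde Q\hat x=v^K-\tilde Q\Delta e$.

Let $M^\star=[\lambda^{-j}\tilde Q_j]_{0\le j<4h}$, so that $\|M^\star\|_{\rm op}\le L$, and let $\tilde v_t=M^\star\phi_t$. Let $Q'$ be the part of $\tilde Q$ at lags $4h$ and above. Then $\tilde v=(\tilde Q-Q')\hat x$, which gives
$$e=(v-\tilde v)-\tilde Q\Delta e-Q'\hat x.\tag{3.4}$$
We have $\|Q'\|_1\le\lambda^{4h}L\le L/\Lambda$, and $\bar x-\Delta v^K$ is spread. By Lemma 3.1,
$$\|Q'\hat x\|\lesssim\Lambda^{-1}\big(\sqrt{sT}+\|e\|\big).\tag{3.5}$$

**Step 3: the gradient descent term.** Let $p^K=2(R_x+K_0^\top K)x^K$ and $q^K=2Kx^K$. Since $x-x^K=Ge$ and $u-Kx^K=K_0Ge+e$,
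$$\|p-p^K\|+\|q-q^K\|\lesssim\|e\|.\tag{3.6}$$
Define $g^{(0)}_t=q_t$ and $g_t^{(k)}=\hat G_k^\top p_t$ for $1\le k\le h$, and let $g=\hat G^*p+q$. Note that $\sum_k(1+k)\|\hat G_k\|_{\rm op}\lesssim\|\hat G\|_\lambda\lesssim1$. Lemma 3.1(3) and (3.6) then give
$$\|g\|\le\Sigma:=\sum_{k=0}^h(1+k)\|g^{(k)}\|\lesssim\sqrt{sT}+\|e\|.\tag{3.7}$$
With $M_t=0$ for $t\le0$, we have the identity
$$\langle g,v-\tilde v\rangle=\sum_t\langle\nabla_t,M_t-M^\star\rangle+\sum_{k,t}\big\langle g_t^{(k)},(M_{t-k}-M_t)\phi_{t-k}\big\rangle.$$

By the standard inequality for projected gradient descent (Zinkevich, 2003), the first sum is at most $\|M^\star\|_F^2/(2\eta)+\frac\eta2\sum_t\|\nabla_t\|_F^2$. Here $\|M^\star\|_F^2\le d_uL^2$ and $\sum_t\|\nabla_t\|_F^2\le\Phi^2\Sigma^2$.

Each update moves $M_t$ by at most $\eta\|\nabla_t\|_F$, so $(\sum_t\|M_t-M_{t-k}\|_F^2)^{1/2}\le k\eta\Phi\Sigma$. By Cauchy–Schwarz, the second sum is at most $\eta\Phi^2\Sigma^2$.

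Since $\eta\Phi^2\lesssim1/\Lambda$, the bounds (3.2), (3.5) and (3.7) yield
$$\langle g,v-\tilde v\rangle+|\langle g,Q'\hat x\rangle|\lesssim d_u\sqrt{DT}+\|e\|^2/\Lambda.\tag{3.8}$$

**Step 4: isolating the model error.** By (3.4) and $G=\hat G-\Delta$,
$$\langle G^*p+q,e\rangle=\langle g,v-\tilde v\rangle-\langle g,Q'\hat x\rangle-\langle p+\tilde Q^*g,\Delta e\rangle.$$
Set $\Psi=2(R_x+K^\top K_0)(I+\hat G\tilde Q)+2K^\top\tilde Q$, so that $\|\Psi\|_1\lesssim1$. Replacing $(p,q)$ by $(p^K,q^K)$ turns $p+\tilde Q^*g$ into $\Psi^*x^K$. By (3.6), this changes the last inner product by $\lesssim\|\Delta\|_1\|e\|^2$.

Combining this with (3.3) and (3.8), we get, for some $C\lesssim1$,
$$J(v)-J(v^K)\le Cd_u\sqrt{DT}-\langle x^K,\Psi\Delta e\rangle-\big(\alpha-C/\Lambda-C\|\Delta\|_1\big)\|e\|^2.$$
Taking $C_0\ge4C/\alpha$ completes the proof. ∎

## 4 Proof of Lower Bound (Theorem 1)

We draw the system and the disturbances at random. We show that a controller that knows the system improves on the zero input by the claimed amount, and that no learner achieves more than a small fraction of this improvement.

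Notation in this section is local. The constants $\gamma,\beta\in(0,1]$ and $\Gamma,C_1\ge1$ are chosen at the end. The letter $C$ denotes universal constants that do not depend on them.

### 4.1 Hard Instances and Narrowband Noise

Set
$$h=\Big\lfloor\min\Big\{1+\frac{\log\Lambda}7,\ 1+\frac{d_x}{4d_u},\ \frac D{\log T}\Big\}\Big\rfloor,\qquad m=h\Big\lfloor\frac D{4h}\Big\rfloor.$$
The hypotheses give $1\le h\le\log T$, $4h\le D\le T$ and $D/8\le m\le D/4$. Define
$$\epsilon^2=\frac{\gamma h}{\sqrt{mT}},\qquad V=\epsilon^2md_uT=\gamma h\,d_u\sqrt{mT}.$$
It suffices to prove a lower bound of order $V$.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Let $\omega=e^{2\pi\mathrm i/h}$ and $\Omega=\mathrm{diag}(\omega^1,\dots,\omega^m)$, which is an orthogonal map. Define the filters
$$F_k=\Omega^k/h\quad(0\le k<h),\qquad S_k=(\Omega/4)^{k-1}\quad(k\ge1),\qquad H=SF^2.$$
Then $\|F\|_1=1$ and $\|H\|_1\le\|S\|_1=4/3$. The coefficients of $F^2$ are $\tau_k\Omega^k$, where $\tau_k=\min\{k+1,2h-1-k\}/h^2$ for $0\le k\le2h-2$.

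Let $\Theta\in\mathbb R^{m\times d_u}$ have i.i.d. $\mathcal N(0,\epsilon^2)$ entries. Independently, let $\xi_1,\dots,\xi_T$ be i.i.d. standard Gaussian vectors in $\mathbb R^{2m}$, and put $\zeta=\sqrt h\,F\xi$.

The state consists of $y\in\mathbb C^m$ and a chain $z^{(1)},\dots,z^{(2h-2)}\in\mathbb R^{d_u}$, which is empty if $h=1$. This uses at most $d_x$ real coordinates, and the remaining ones stay at zero. The dynamics are
$$z^{(1)}_{t+1}=u_t,\qquad z^{(k+1)}_{t+1}=\tfrac14z_t^{(k)},$$
$$y_{t+1}=\tfrac14\Omega y_t+\tau_0\Theta u_t+\sum_{k=1}^{2h-2}4^{k-1}\tau_k\Omega^k\Theta z_t^{(k)}+\zeta_t.$$
Since $z_t^{(k)}=4^{1-k}u_{t-k}$, we have
$$y=y^0+H\Theta u,\qquad y^0:=S\zeta,\qquad\|z\|^2\le\tfrac{16}{15}\|u\|^2.$$
The comparator $K$ is the feedback $u_t=-\beta\,\Theta^\top\mathrm{Re}(\Omega y_t)$.

Each coordinate of $\zeta$ is correlated over $h$ steps. Because the coordinates are divided evenly among $h$ frequency bands, (1.1) still holds up to a constant. The following lemma is proved in Appendix A.

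**Lemma 4.1.** *Let $\nu=\max_{\mathcal I}\|(\zeta_t)_{t\in\mathcal I}\|_{\rm op}/\sqrt{D+|\mathcal I|}$, with the maximum over intervals. Then $\mathbb E\nu^4\le C$.*

A standard Gaussian $m\times d_u$ matrix has operator norm with fourth moment at most $C(m+d_u)^2$ (Vershynin, 2018, Theorem 4.4.5). Also, $h\,256^h\le512^h\le512\Lambda$. Hence
$$(\mathbb E\|\Theta\|_{\rm op}^4)^{1/2}\le C\epsilon^2(m+d_u)\le C\gamma h/\Lambda\le C\gamma\,256^{-h}.\tag{4.1}$$
Define $\mathcal G=\{\nu\le C_1,\ \|\Theta\|_{\rm op}\le16^{-h}\}$. By Markov's inequality,
$$\delta_0:=\mathbb P(\mathcal G^c)\le C(C_1^{-4}+\gamma).\tag{4.2}$$
On $\mathcal G$, the block of $A$ mapping $z$ to $y$ has norm at most $4^{2h-3}16^{-h}=1/64$. Thus $\|A\|_{\rm op}\le17/64$, $\|B\|_{\rm op}\le17/16$ and $\|K\|_{\rm op}\le1/16$. In particular $(A,B)\in\mathcal S$, $\|A_K\|_{\rm op}\le1/2$ and $K\in\mathcal K$.

The cost of an input signal $u$, minus the cost of the zero input, is
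$$X(u)=\|u\|^2+\|z\|^2+2\langle y^0,H\Theta u\rangle+\|H\Theta u\|^2.\tag{4.3}$$
So $\mathrm{Regret}_T[K]=X(u)-X(u^K)$, where $u^K$ is the input played by $K$. For every real $m\times d_u$ matrix $\Theta'$,
$$|\langle y^0,H\Theta'u\rangle|\le\tfrac43\|y^0\|_{\rm op}\|\Theta'\|_F\|u\|.\tag{4.4}$$
Put $W=\frac43\|y^0\|_{\rm op}\|\Theta\|_F$. Since $\|y^0\|_{\rm op}\le\frac43\nu\sqrt{2T}$, Lemma 4.1 and independence give
$$\mathbb E\|y^0\|_{\rm op}^2\le CT,\qquad\mathbb EW^4\le CV^2.\tag{4.5}$$

### 4.2 The Comparator Improves on the Zero Input

**Lemma 4.2.** $\ \mathbb E[X(u^K)\mathbf 1_{\mathcal G}]\le\big(-\beta/24+C\beta^2+C\sqrt{\delta_0}\big)V.$

*Proof.* Let $u_t^\circ=-\beta\Theta^\top\mathrm{Re}(\Omega y_t^0)$, so that $\|u^\circ\|\le\beta W$. On $\mathcal G$,
$$\|u^K-u^\circ\|\le\tfrac43\beta\|\Theta\|_{\rm op}^2\|u^K\|\le\tfrac\beta2\|u^K\|.$$
Hence $\|u^K\|\le2\beta W$ and $\|u^K-u^\circ\|\le\beta^2W$. The three quadratic terms in (4.3) sum to at most $3\|u\|^2$ on $\mathcal G$. By (4.4), on this event,
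$$X(u^K)\le2\langle y^0,H\Theta u^\circ\rangle+14\beta^2W^2.\tag{4.6}$$

Write $H_l=a_l\Omega^{l-1}$ and $(\sqrt h\,SF)_k=b_k\Omega^{k-1}$. These scalars are nonnegative and satisfy
$$a_l\ge l/h^2\ \ (1\le l\le h),\qquad b_k\ge h^{-1/2}\ \ (1\le k\le h),\qquad b_{h+1}\ge h^{-1/2}/4.$$
By definition,
$$\langle y^0,H\Theta u^\circ\rangle=-\beta\sum_{t+l\le T}a_l\,\mathrm{Re}(\Omega^{1-l}y^0_{t+l})^\top\Theta\Theta^\top\mathrm{Re}(\Omega y_t^0).$$
For fixed $t$, the vectors $\mathrm{Re}(\Omega^k\xi_{t-k})$ with $1\le t-k\le T$ are independent standard Gaussians in $\mathbb R^m$. They enter the two factors above with coefficients $b_{k+l}$ and $b_k$. Since $\mathbb E\,\Theta\Theta^\top=\epsilon^2d_uI$,
$$\mathbb E\langle y^0,H\Theta u^\circ\rangle=-\beta\epsilon^2md_u\sum_{t+l\le T}a_l\sum_{k=1}^{t-1}b_kb_{k+l}.$$
Each $t$ with $h<t\le T-h$ contributes at least $\sum_{l=1}^h\frac l{h^2}\cdot\frac{h+1-l}{4h}\ge\frac1{24}$ to the sum. There are at least $T/2$ such $t$, so the expectation is at most $-\beta V/48$.

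Finally, $|\langle y^0,H\Theta u^\circ\rangle|\le W^2$. By (4.5), restricting to $\mathcal G$ changes its expectation by at most $CV\sqrt{\delta_0}$. Now apply (4.6). ∎

### 4.3 Information-Theoretic Bound for the Learner

Let $u$ be the learner's input. Put $U=\Gamma V$ and $\mathcal A=\{\|u\|^2\le U\}$. Define
$$o=\xi+h^{-1/2}F\Theta u,$$
and let $\mathcal O$ be the $\sigma$-field generated by $o$ and the learner's random seed.

We have $y=\sqrt h\,SFo$, and $z$ is determined by past inputs. By induction, $u_t$ is a function of the seed and $o_1,\dots,o_{t-1}$, and this function does not involve $\Theta$. In particular, $u$, $y$ and $\mathcal A$ are $\mathcal O$-measurable.

**Lemma 4.3.** *The posterior mean $\hat\Theta=\mathbb E[\Theta\mid\mathcal O]$ satisfies $\mathbb E[\|\hat\Theta\|_F^2\mathbf 1_{\mathcal A}]\le\epsilon^4mU/h^2=\gamma^2U/T$.*

*Proof.* Let $\theta_j^\top$ be row $j$ of $\Theta$. Then $o_{j,t}=\xi_{j,t}+\theta_j^\top f_{j,t}$, where $f_{j,t}=h^{-3/2}\sum_{k<h}\omega^{jk}u_{t-k}$. Because $h$ divides $m$, orthogonality of the roots of unity gives, for every $r$,
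$$\sum_{t\le r}\sum_j\|f_{j,t}\|^2=\frac m{h^3}\sum_{t\le r}\sum_{k<h}\|u_{t-k}\|^2\le\frac m{h^2}\sum_{t\le r}\|u_t\|^2.\tag{4.7}$$
The posterior of $\Theta$ is Gaussian, with density proportional to
$$\exp\Big(-\frac{\|\Theta\|_F^2}{2\epsilon^2}-\frac12\sum_{j,t}|o_{j,t}-\theta_j^\top f_{j,t}|^2\Big).$$
The gradient of the exponent has posterior mean zero. Hence $\hat\Theta=\epsilon^2\,\mathbb E[Z\mid\mathcal O]$, where row $j$ of $Z$ is $\sum_t\mathrm{Re}(\overline{\xi_{j,t}}f_{j,t})$.

Let $Z'$ be the same sum restricted to the times $t$ with $\sum_{r\le t}\|u_r\|^2\le U$. Then $Z'=Z$ on $\mathcal A$. Since $u_t$ is chosen before $\xi_t$ acts, the terms of $Z'$ are martingale differences. So (4.7) gives $\mathbb E\|Z'\|_F^2\le mU/h^2$. Conditional Jensen's inequality finishes the proof. ∎

**Lemma 4.4.** $\ \mathbb E[X(u)\mathbf 1_{\mathcal G}]\ge-C\big(\Gamma^{-1}+\Gamma\gamma+\Gamma\sqrt{\delta_0}\big)V.$

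*Proof.* By (4.3) and (4.4), $X(u)\ge\|u\|^2-2W\|u\|\ge-W^2$. On $\mathcal A^c$, the middle expression is nonnegative unless $4W^2>U$. Therefore $X(u)\ge-4W^4/U$ on $\mathcal A^c$.

On $\mathcal G$, we have $X(u)\ge\|u\|^2+2\langle y,H\Theta u\rangle-\|H\Theta u\|^2\ge2\langle y,H\Theta u\rangle$. Together with (4.5), these bounds give
$$\mathbb E[X(u)\mathbf 1_{\mathcal G}]\ge-\frac{CV}\Gamma+2\,\mathbb E[\langle y,H\Theta u\rangle\mathbf 1_{\mathcal A}]-2\,\mathbb E[|\langle y,H\Theta u\rangle|\mathbf 1_{\mathcal A\cap\mathcal G^c}].\tag{4.8}$$
On $\mathcal A$, for every real $\Theta'$,
$$|\langle y,H\Theta'u\rangle|\le\tfrac43\|y^0\|_{\rm op}\|\Theta'\|_F\sqrt U+2\|\Theta\|_{\rm op}\|\Theta'\|_{\rm op}U.\tag{4.9}$$
For $\Theta'=\Theta$, the right side has $L^2$ norm at most $CU$, by (4.1) and (4.5). So the last expectation in (4.8) is at most $CU\sqrt{\delta_0}$.

In the middle term of (4.8), conditioning on $\mathcal O$ replaces $\Theta$ by $\hat\Theta$. Apply (4.9) with $\Theta'=\hat\Theta$, followed by Cauchy–Schwarz and Lemma 4.3. Since $\mathbb E\|\hat\Theta\|_{\rm op}^2\le\mathbb E\|\Theta\|_{\rm op}^2\le C\gamma$, this term has absolute value at most
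$$C\sqrt T\cdot\gamma\sqrt{U/T}\cdot\sqrt U+C\gamma U\le C\gamma U.\qquad∎$$

### 4.4 Completing the Proof

Lemmas 4.2 and 4.4 give
$$\mathbb E\big[\mathrm{Regret}_T[K]\,\mathbf 1_{\mathcal G}\big]\ge\Big(\frac\beta{24}-C\beta^2-\frac C\Gamma-C\Gamma\gamma-C\Gamma\sqrt{\delta_0}\Big)V.$$
Choose $\beta$ small, then $\Gamma$ large. Then choose $\gamma$ small and $C_1$ large, using (4.2). These universal choices make the right side at least $\beta V/48$.

The event $\mathcal G$ depends only on $(\Theta,\xi)$, which is independent of the seed. So some fixed $(\Theta,\xi)\in\mathcal G$ has expected regret at least $\beta V/48$. Its disturbance sequence lies in $C_1\mathcal W(D)$.

To remove the factor $C_1$, apply this conclusion to the policy that feeds $x_t/C_1$ to the given policy and multiplies its inputs by $C_1$. By homogeneity, the given policy has expected regret at least $\beta V/(48C_1^2)$ on a sequence in $\mathcal W(D)$. ∎

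## 5 Algorithm and Proof of Upper Bounds (Theorems 2 and 3)

We return to the parameters $h,\lambda$ of Section 3.1. Let $\Lambda_0\ge3$ be a sufficiently large polynomial in $\kappa$ and $1/(1-\rho)$, as specified in the proof. Let $b_1,\dots,b_{d_u}$ be the standard basis of $\mathbb R^{d_u}$.

> **Algorithm 1 (impulse exploration with gradient control).**
>
> 1. If $\Lambda<\Lambda_0$, play $u_t=K_0x_t$ in all rounds and stop.
> 2. Given $\mu\in[1,\Lambda]$, set $E=\mu\sqrt{DT}$, $n=2d_uh$ and $t_i=(i-1)h+1$ for $1\le i\le d_u$.
> 3. For $t\le n$, play $u_t=K_0x_t+v_t$, where $v_{t_i}=\sqrt E\,b_i$ and $v_t=0$ at other times.
> 4. For $1\le k\le h$, set $\hat G_k=E^{-1/2}[x_{t_1+k},\dots,x_{t_{d_u}+k}]$.
> 5. Reset the clock and run $\mathsf{GC}(\hat G)$ for the remaining $T-n$ rounds.

### 5.1 Proof for Arbitrary Disturbances

Fix $w\in\mathcal W(D)$ and $K\in\mathcal K$.

If $\Lambda<\Lambda_0$, then $x=\bar x$, and Lemma 3.1(3) gives $\|G^*p+q\|^2\lesssim sT$. By (3.3) and (3.2),
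$$\mathrm{Regret}_T[K]\lesssim sT\le2\Lambda d_u\sqrt{DT}\lesssim d_u\sqrt{DT}\log(1+\Lambda).\tag{5.1}$$

From now on, assume $\Lambda\ge\Lambda_0$. We take $\Lambda_0$ large enough that $h\le\Lambda^{1/4}$. Since $T\ge4\Lambda^2d_u$, this also ensures $n<T$.

**Lemma 5.1 (Exploration phase).** *The first $n$ rounds cost $\lesssim d_uE$, and $x_{n+1}$ satisfies (3.1). Moreover, $\Delta=\hat G-G=\Delta^{\rm b}+\Delta^{\rm n}$, where $\Delta^{\rm n}$ is supported on lags $1,\dots,h$, and*
$$\|\Delta^{\rm b}\|_1\lesssim\Lambda^{-1},\qquad\max_k\|\Delta_k^{\rm n}\|_F\lesssim\sqrt{d_uD/E},\qquad\|\Delta^{\rm b}\|_\lambda+\|\Delta^{\rm n}\|_\lambda\lesssim\Lambda^{-1/8}.$$

*Proof.* During this phase $x=\bar x+Gv$, where $\|v\|^2=d_uE$ and $\|\bar x_t\|\le\kappa\sqrt{2D}/(1-\rho)$. The cost is therefore $\lesssim nD+d_uE$, and $nD\le2d_u\Lambda D\le2d_uE$.

Each impulse precedes round $n+1$ by at least $(d_u+1)h$ rounds, and $E\le\Lambda^2(D+d_u)$. Hence
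$$\|(Gv)_{n+1}\|\le\frac{2\kappa^2}{1-\rho}\sqrt E\,\Lambda^{-d_u-1}\le\frac{2\kappa^2}{1-\rho}\sqrt{D+d_u}\;2^{-d_u}\le\frac{2\kappa^2\sqrt D}{1-\rho}.$$
This proves (3.1).

Let $\Pi b_i=b_{i-1}$, with $\Pi b_1=0$. For $1\le k\le h$,
$$\hat G_k-G_k=\underbrace{\sum_{l\ge1}G_{k+lh}\Pi^l}_{\Delta_k^{\rm b}}+\underbrace{E^{-1/2}[\bar x_{t_1+k},\dots,\bar x_{t_{d_u}+k}]}_{\Delta_k^{\rm n}}.$$
For $k>h$, set $\Delta_k^{\rm b}=-G_k$. Only the $G_k$ with $k>h$ occur in $\Delta^{\rm b}$, each at most twice and at lags at most $k$. Thus $\|\Delta^{\rm b}\|_1\lesssim\rho^h\le\Lambda^{-1}$ and $\|\Delta^{\rm b}\|_\lambda\lesssim(\rho/\lambda)^h\le\Lambda^{-3/4}$.

The Frobenius bound on $\Delta_k^{\rm n}$ follows from $\|\bar x_t\|\lesssim\sqrt D$. Condition (1.1) on the first $n$ rounds gives $\|(\bar x_t)_{t\le n}\|_{\rm op}\lesssim\sqrt{D+n}$. Since $E\ge\Lambda(D+d_u)$, we get $\|\Delta_k^{\rm n}\|_{\rm op}\lesssim\sqrt{h/\Lambda}$. Therefore
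$$\|\Delta^{\rm n}\|_\lambda\lesssim\lambda^{-h}\sqrt{h/\Lambda}\lesssim\Lambda^{1/4+1/8-1/2}=\Lambda^{-1/8}.\qquad∎$$

By Lemma 5.1, we can choose $\Lambda_0$ so that Proposition 3.2 applies to the last $N=T-n$ rounds.

That proposition starts $K$ from the learner's state $x_{n+1}$, whereas the true comparator is in its own state at that time. Both trajectories have norm $\lesssim\sqrt D$ at all times, and they differ by $\lesssim\rho^j\sqrt D$ after $j$ steps. Their costs therefore differ by $\lesssim D\le d_uE$.

Lemma 3.1 also gives $|\langle x^K,\Psi\Delta^{\rm b}e\rangle|\lesssim\Lambda^{-1}\sqrt{sT}\,\|e\|$. Using Young's inequality and (3.2), we conclude that for some $C\lesssim1$,
$$\mathrm{Regret}_T[K]\le Cd_uE-\langle x^K,\Psi\Delta^{\rm n}e\rangle-\frac\alpha4\|e\|^2.\tag{5.2}$$
Here and below, signals refer to the second phase.

*Proof of Theorem 2.* The signal $\Psi^*x^K$ is spread. Lemma 3.1(2) and Lemma 5.1 give
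$$|\langle x^K,\Psi\Delta^{\rm n}e\rangle|\lesssim h\sqrt{d_uDT/E}\;\|e\|.$$
Maximizing over $\|e\|$ in (5.2) yields, uniformly in $K$,
$$\mathrm{Regret}_T[K]\lesssim d_uE+\frac{h^2d_uDT}E=d_u\sqrt{DT}\Big(\mu+\frac{h^2}\mu\Big).$$
Since $h\lesssim\log\Lambda=\mu$, the theorem follows. ∎

### 5.2 Proof for Martingale Noise

**Lemma 5.2.** *Under the hypotheses of Theorem 3, $w/4\in\mathcal W(D)$ with probability at least $1-\delta/2$.*

The proof is in Appendix A.

*Proof of Theorem 3.* Rescaling divides the regret by $16$ and preserves the sub-Gaussian condition. We may therefore assume that $\mathcal E=\{w\in\mathcal W(D)\}$ has probability at least $1-\delta/2$. If $\Lambda<\Lambda_0$, the claim follows from (5.1). Otherwise (5.2) holds on $\mathcal E$.

Let $Y=\Psi\Delta^{\rm n}$, with $Y=0$ if $\|\Delta\|_\lambda>1/C_0$. Since $K$ is fixed, $Y$ is determined before the second phase begins. Substituting
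$$x_{t+k}^K=A_K^kx_t^K+\sum_{j=0}^{k-1}A_K^{k-1-j}w_{t+j}$$
gives
$$\langle x^K,Ye\rangle=\sum_k\sum_{t\le N-k}\langle A_K^kx_t^K,Y_ke_t\rangle+\sum_r\langle w_r,a_r\rangle,\tag{5.3}$$
where
$$a_r=\sum_k\sum_{j=0}^{k-1}\mathbf 1\{r-j+k\le N\}\,(A_K^{k-1-j})^\top Y_ke_{r-j}.$$

On $\mathcal E$, the first term of (5.3) has absolute value at most
$$\kappa\|x^K\|_{\rm op}\|e\|\sum_k\rho^k\|Y_k\|_F\ \lesssim\ \sqrt T\,\|e\|\,\|\Psi\|_1\sum_k\rho^k\|\Delta_k^{\rm n}\|_F\ \lesssim\ \sqrt{d_uDT/E}\;\|e\|.$$

For the second term, the triangle inequality gives $\|a\|\le C'\|e\|$ on $\mathcal E$, for a deterministic $C'\lesssim1$. Each $a_r$ is determined before $w_r$ is drawn. So for fixed $\theta>0$, the process $\exp\big(\sum_{r\le t}(-\theta\langle w_r,a_r\rangle-\theta^2\|a_r\|^2/2)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$-\sum_r\langle w_r,a_r\rangle\le\frac\theta2\|a\|^2+\frac{\log(2/\delta)}\theta.$$

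Take $\theta=\alpha/(4C'^2)$, insert both bounds into (5.2), and maximize over $\|e\|$. With probability at least $1-\delta$,
$$\mathrm{Regret}_T[K]\lesssim d_uE+\frac{d_uDT}E+\log\frac2\delta\lesssim d_u\sqrt{DT},$$
because $E=\sqrt{DT}$ and $\log(2/\delta)\le D\le T$. ∎

## 6 Conclusion

The $\sqrt{d_u^2d_xT}$ rate for online LQR is governed by the energy of the disturbances and does not require them to be random. In high dimension, arbitrary correlation over time raises the optimal regret by a factor of exactly $\log(T/d_x)$, up to constants.

Three questions remain open.

- When $d_x<(d_u+\log T)\log T$, our results do not in general determine the logarithmic factor.
- We do not know whether the same guarantee is possible against an oblivious adversary using inputs whose size does not grow with $T$.
- Theorems 2 and 3 use different impulse energies. We do not know whether one tuning can attain both bounds.

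## Appendix A Concentration Bounds

### A.1 Proof of Lemma 4.1

We use two standard facts about centered Gaussian processes (Vershynin, 2018, Theorems 7.2.11 and 5.2.2).

- *Sudakov–Fernique inequality:* if one process has increment variances no larger than those of another, then its expected supremum is no larger.
- *Gaussian concentration:* if all variances are at most $h$, the supremum exceeds its mean by $r$ with probability at most $e^{-r^2/(2h)}$.

Fix an interval $\mathcal I$. The norm $\|(\zeta_t)_{t\in\mathcal I}\|_{\rm op}$ is the supremum, over unit vectors $a\in\mathbb C^m$ and $b\in\mathbb R^{\mathcal I}$, of
$$Z(a,b)=\mathrm{Re}\sum_{j=1}^m\sum_{t=1}^T\overline{a_j}\,(L_jb)_t\,\xi_{j,t},\qquad(L_jb)_t=h^{-1/2}\sum_{k<h}\omega^{jk}b_{t+k}.$$
Here $b$ is extended by zero. The map $L_j$ depends only on $j$ modulo $h$, and $\|L_j\|_F^2\le|\mathcal I|$. Orthogonality of the roots of unity gives $\sum_{l=1}^h\|L_lb\|^2\le h$. In particular, $Z(a,b)$ has variance at most $h$.

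Let $a^{(l)}\in\mathbb C^{m/h}$ collect the coordinates with $j\equiv l$ modulo $h$. For each $(a,b)$ there are vectors $\sigma,\sigma'$ of $h$ positive integers, each with sum at most $2h$, such that
$$h\|a^{(l)}\|^2\le\sigma_l,\qquad\|L_lb\|^2\le\sigma'_l\qquad\text{for all }l.$$
There are $\binom{2h}h^2\le16^h$ pairs $(\sigma,\sigma')$. On the set of $(a,b)$ satisfying these inequalities for one fixed pair,
$$\mathbb E\big(Z(a,b)-Z(\tilde a,\tilde b)\big)^2\le2\sum_l\sigma'_l\|a^{(l)}-\tilde a^{(l)}\|^2+2\sum_l\frac{\sigma_l}h\|L_l(b-\tilde b)\|^2.$$
The right side equals $\|P(a-\tilde a)\|^2+\|P'(b-\tilde b)\|^2$ for real-linear maps with $\|P\|_F^2\le8m\le2D$ and $\|P'\|_F^2\le4|\mathcal I|$.

Compare $Z$ with $\langle g,Pa\rangle+\langle g',P'b\rangle$, where $g,g'$ are independent standard Gaussian vectors. By Sudakov–Fernique, the expected supremum of $Z$ on this set is at most $\|P\|_F+\|P'\|_F\le3\sqrt{D+|\mathcal I|}$.

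Gaussian concentration and a union bound over intervals and pairs now give
$$\mathbb P(\nu>3+r)\le T^2\,16^h\,e^{-r^2D/(2h)}\le T^{5-r^2/2},$$
where we used $h\le\log T$ and $D/h\ge\log T$. Since $\log T\ge4$, integrating this tail gives $\mathbb E\nu^4\le C$. ∎

### A.2 Proof of Lemma 5.2

Fix a unit vector $a$, and let $g\sim\mathcal N(0,1)$ be independent of the noise. Since $e^{y^2/4}=\mathbb E_g\,e^{gy/\sqrt2}$,
$$\mathbb E\big[e^{\langle a,w_t\rangle^2/4}\mid\mathcal F_{t-1}\big]\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
By Markov's inequality, for each interval $\mathcal I$,
$$\mathbb P\Big(\sum_{t\in\mathcal I}\langle a,w_t\rangle^2>4(D+|\mathcal I|)\Big)\le2^{|\mathcal I|/2}e^{-D-|\mathcal I|}\le e^{-D}.$$
Take a union bound over at most $T^2$ intervals and over a $1/2$-net of the unit sphere with at most $5^{d_x}$ points. The total failure probability is at most $T^25^{d_x}e^{-D}\le\delta/2$.

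Passing from the net to the sphere multiplies the squared operator norm by at most $4$. Hence $\sum_{t\in\mathcal I}w_tw_t^\top\preceq16(D+|\mathcal I|)\,I$ for every interval $\mathcal I$. ∎
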